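# Multipliers versus Duality Gap in Weight-Independent Completion Time Formulations of Single-Machine Scheduling Problems

Claude

*Autonomous unpublished manuscript*

We determine how far Lagrangian bounds for single-machine scheduling can be improved by dualizing additional valid inequalities. The inequalities may be arbitrary, provided that they use no additional variables and do not depend on the job weights. For total weighted completion time subject to precedence constraints, with $n$ jobs and $m$ inequalities, $n^2\le m\le 2^n$, the best worst-case ratio between optimum and bound is $2-\sqrt{(\log m)/n}$, up to a factor $O(\log^2 n)$ in the second term. Any fixed ratio strictly between 1 and 2 requires $2^{\Theta(n)}$ inequalities. For total weighted completion time with deadlines and for total weighted tardiness, the worst-case ratio is infinite with $2^n/n^3$ inequalities and at most $n$ with $2^n$.

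*Mathematics Subject Classification:* 90B35.
*Keywords & Phrases:* single-machine scheduling, Lagrangian dual, duality gap, valid inequalities, precedence constraints.

## 1. Introduction

A single-machine problem that is formulated in the job completion times has an attractive Lagrangian relaxation. Once the side constraints have been moved into the objective function, the remaining problem is solved by sorting. Van de Velde (1990, 1995) built a duality theory on this observation and worked it out for $1|prec|\Sigma w_jC_j$, using one multiplier for each arc of the precedence graph. He contrasted it with formulations in 0-1 variables, which need many more constraints, and he named deadlines and weighted tardiness as the natural next applications.

The Lagrangian problem remains a sorting problem whatever linear inequalities in the completion times we dualize. The framework therefore has room for much stronger bounds, at the price of one multiplier for each inequality. We ask what a given number of multipliers can buy.

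Earlier answers concern particular formulations. Van de Velde's dual has the same value as the linear program analyzed by Schulz (1996) and Hall et al. (1997), for which the worst-case ratio between optimum and bound is $2-\Theta(1/n)$; see also Margot, Queyranne and Wang (2003). Queyranne and Wang (1991) studied further valid inequalities, notably the series inequalities. Chekuri and Motwani (1999) used bipartite expanders to show that the ratio also tends to 2 for the 0-1 formulation of Potts (1985). Bansal and Khot (2009) proved that approximation within $2-\varepsilon$ is $\mathcal{NP}$-hard under a variant of the unique games conjecture.

Results that cover whole classes of formulations are known for other problems. Arora et al. (2006) and Bazzi et al. (2019) obtained them for vertex cover, and Tiwary, Verdugo and Wiese (2020) for makespan minimization. Closest to our model is the work of Faenza and Sanità (2015), who showed that approximating a knapsack polytope in its original variables may require superpolynomially many inequalities. For the covering version, see Dudycz and Moldenhauer (2016).

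We allow any $m$ valid inequalities in the completion times. They may depend on all data except the weights, and there is no limit on the effort spent in finding them. Some such restriction is needed, since otherwise the single inequality "cost $\ge$ optimum" closes the gap. Let $\gamma(n,m)$ be the best ratio that can then be guaranteed for $1|prec|\Sigma w_jC_j$ with $n$ jobs. Our main result is that, for large $n$ and $n(\log n+2)\le m\le 2^n$,

$$\frac{c_1}{\log^2 n}\sqrt{\frac{\log m}{n}}\;\le\;2-\gamma(n,m)\;\le\;c_2\sqrt{\frac{\log m}{n}},$$

where $c_1$ and $c_2$ are positive constants and logarithms have base 2. Thus $O(n\log n)$ additional multipliers improve the ratio from $2-\Theta(1/n)$ to $2-\Omega(1/\sqrt n)$, no polynomial number does much better, and a constant improvement takes $2^{\Omega(n)}$. No complexity assumption is involved.

Section 2 describes the model. In Section 3 we construct the instances that prove the right-hand inequality, and in Section 4 the systems of inequalities that prove the left-hand one. Section 5 deals with deadlines and tardiness, and Section 6 concludes.

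## 2. Single-machine scheduling

There are $n$ jobs, which we identify with their indices. Job $j$ has a positive integral processing time $p_j$ and a weight $w_j\ge0$; not all weights are zero. We write $p(S)=\sum_{j\in S}p_j$, and similarly $w(S)$. A *schedule* is a vector $C$ of completion times with

$$C_j\ge C_k+p_j\quad\text{or}\quad C_k\ge C_j+p_k\qquad\text{for } j\ne k,\tag{1}$$

$$C_j\ge p_j\qquad\text{for all } j.\tag{2}$$

A *sequence* is a schedule without idle time. Given an acyclic precedence graph $G$ with arc set $A$, a schedule is *feasible* if

$$C_k\ge C_j+p_k\qquad\text{for each }(j,k)\in A.\tag{3}$$

Let $OPT(w)$ be the minimum of $w\cdot C$ over the feasible schedules. It is attained by a sequence.

A linear inequality in $C$ is *valid* if every feasible sequence satisfies it. It may thus cut off schedules with idle time. Let $\Sigma$ be a finite system of valid inequalities. We dualize (3) and $\Sigma$, keep (1) and (2), and denote the optimal value of the Lagrangian dual by $LB_\Sigma(w)$.

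**PROPOSITION 1** (Queyranne, 1993; Geoffrion, 1974). *The convex hull of the schedules is the polyhedron*

$$Q=\Big\{x:\ \sum_{j\in S}p_jx_j\ge\tfrac12p(S)^2+\tfrac12\sum_{j\in S}p_j^2\ \text{ for all job sets } S\Big\},$$

*and $LB_\Sigma(w)$ is the minimum of $w\cdot x$ over the points $x\in Q$ that satisfy the dualized constraints.*

**DEFINITION.** The *gap* of $\Sigma$ is $\sup_w OPT(w)/LB_\Sigma(w)$. We put

$$\gamma(n,m)=\sup_{G,p}\ \inf_{|\Sigma|\le m}\ \sup_w\ \frac{OPT(w)}{LB_\Sigma(w)},$$

where $(G,p)$ ranges over the data for $n$ jobs.

A lower bound on $\gamma$ applies to every method for choosing the multipliers. It also applies to every method that inspects the weights and then selects cuts from a weight-independent pool of $m$ inequalities.

Our constructions are most easily described with idle time, which one long job can simulate. Let $z$ be a job with weight 0 and without predecessors or successors. A *partial schedule* is a schedule of the other jobs that ends by time $p_z$. All sequences have the same value of $\sum_jp_jC_j$. We use this equation to eliminate $C_z$ from the inequalities of $\Sigma$, and we call the results the *reduced inequalities*.

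**PROPOSITION 2.** *(i) Every feasible partial schedule satisfies the reduced inequalities.*

*(ii) If a convex combination $x$ of partial schedules, feasible or not, satisfies (3) and the reduced inequalities, then $LB_\Sigma(w)\le\sum_{j\ne z}w_jx_j$.*

**PROOF.** In a partial schedule, let $g_s$ be the idle time immediately before the $s$th job, $s=1,\dots,n-1$, and let $g_n=p_z-\sum_{s<n}g_s\ge0$. Remove all idle time and insert $z$ in position $s$. The combination of the resulting $n$ sequences with coefficients $g_s/p_z$ agrees with the partial schedule on every job other than $z$.

On the convex hull of the sequences, each inequality is equivalent to its reduced form. Claim (i) follows because the $n$ sequences are feasible if the partial schedule is. In (ii), $x$ extends to a convex combination of sequences that satisfies (3) and $\Sigma$, and Proposition 1 applies. □

## 3. A lower bound on the gap

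The precedence graph is a bipartite expander, as in Chekuri and Motwani (1999). We need the following form of expansion.

**PROPOSITION 3.** *Let $\nu$ and $d$ be positive integers, and let $U$ and $V$ be disjoint sets of $\nu$ jobs each. We can give each $i\in V$ at least one and at most $d$ predecessors in $U$ in such a way that, for every ordering of $U$,*

$$\sum_{i\in V}s_i\le 12\nu^2/d,$$

*where $s_i$ is the number of jobs of $U$ that follow the last predecessor of $i$.*

**PROOF.** Let each $i\in V$ draw $d$ predecessors independently and uniformly, with replacement. Consider a chain $U_0\subset U_1\subset\dots\subset U_{\lfloor\log\nu\rfloor}\subseteq U$ with $|U_l|=2^l$. Choosing the sets from the largest downwards shows that there are at most $2^{3\nu}$ such chains.

For a fixed chain, let $r_i$ be the size of the largest $U_l$ that contains no predecessor of $i$, and let $r_i=0$ if there is none. The $r_i$ are independent, and $\Pr[r_i\ge t]\le e^{-td/\nu}$ for $t>0$. Hence $\mathbb E\exp(dr_i/(2\nu))\le2$, and Markov's inequality gives

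$$\Pr\Big[\sum_ir_i\ge6\nu^2/d\Big]\le2^\nu e^{-3\nu}.$$

Since $16<e^3$, some outcome has $\sum_ir_i<6\nu^2/d$ for all chains. Given an ordering, let $U_l$ consist of its last $2^l$ jobs. Then $s_i\le2r_i$. □

We will put weight on only a part of $V$ and postpone the rest. The idea is that an inequality can then have an effect only if its $k$ largest coefficients on $V$ all belong to weighted jobs.

**PROPOSITION 4.** *Let $n\ge3$, $m\ge0$, $\nu=\lfloor(n-1)/2\rfloor$, and $k=\lceil\log(2+4m/\nu)\rceil$. Then*

$$\gamma(n,m)\ge2-104\sqrt{k/\nu}.$$

*This holds even for weights 0 and 1 and processing times $O(n^4)$.*

**PROOF.** We may assume that $k\le\nu/104^2$, since the gap is at least 1. We may also assume that $n$ is odd. Otherwise we append a weightless job that succeeds all others and place it last in every sequence considered, so that its completion time is a constant.

Put $d=\lceil\sqrt{\nu/k}\,\rceil$, so that $kd\le2\sqrt{k\nu}\le\nu$, and put $\tau=\nu^2+\nu$. Take the graph of Proposition 3 and add an isolated job $z$. The jobs of $U$ have processing time $\nu^2$, those of $V$ have processing time 1, and $p_z=\tau^2$. Let $\Sigma$ be any system of at most $m$ valid inequalities.

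*Slots.* Divide $[0,p_z]$ into $\tau$ slots of length $\tau$. In each slot, reserve the first $\nu^2$ time units for a job of $U$, and reserve one of the remaining $\nu$ units for each job of $V$, in the same order in every slot. An *assignment* $t$ gives the jobs of $U$ the slots $1,\dots,\nu$ in some order and gives each job of $V$ an arbitrary slot. It defines a partial schedule, which is feasible if $t_i\ge t_u$ for each arc $(u,i)$. Each $C_j$ equals $\tau t_j$ minus a constant that depends only on $j$. We can therefore write the reduced inequalities as $a\cdot t\ge\beta$. By Proposition 2(i), they hold for all feasible assignments.

*The weights.* If a reduced inequality has at least $k$ positive coefficients on $V$, fix $k$ jobs of $V$ with the largest coefficients and call them its *core*. Select each job of $V$ independently with probability $\frac12$, and then delete one job from each core that has been selected entirely. The expected number of remaining jobs is at least $\nu/2-m2^{-k}\ge\nu/4$. Hence there is a set $I\subseteq V$ with $|I|\ge\nu/4$ that contains no core. We give weight 1 to the jobs of $I$ and weight 0 to all others.

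*The fractional point.* Let $h=\lceil(\nu+kd)/2\rceil$, so that $(\nu+1)/2\le h\le\nu$. Define

$$t^*_u=\frac{\nu+1}2\quad(u\in U),\qquad t^*_i=h\quad(i\in I),\qquad t^*_i=\tau\quad(i\in V\setminus I).$$

This is the average of two assignments that order $U$ in opposite ways, and the corresponding completion times satisfy (3). We claim that $t^*$ satisfies each reduced inequality $a\cdot t\ge\beta$.

Let $\alpha$ be the maximum of 0 and the coefficients $a_i$ with $i\in V\setminus I$. The set $K=\{i\in V:a_i>\alpha\}$ lies in $I$. It has fewer than $k$ elements, for otherwise it would contain the core. Choose $kd$ jobs of $U$ that include all predecessors of $K$. Order $U$ so that these jobs are consecutive and are preceded by $\lfloor(\nu-kd)/2\rfloor$ others. Both in this order and in its reverse, they occupy slots numbered at most $h$.

Complete both orders to feasible assignments as follows. The jobs of $K$ get slot $h$, those of $I\setminus K$ get slot $\nu$, and those of $V\setminus I$ get slot $\tau$. If $\alpha>0$, we make one exception: one job of $V\setminus I$ with coefficient $\alpha$ gets slot $\nu$. The average $\bar t$ of the two assignments agrees with $t^*$ on $U\cup K$. Therefore

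$$\beta\le a\cdot\bar t=a\cdot t^*+(\nu-h)\sum_{i\in I\setminus K}a_i-\alpha(\tau-\nu)\le a\cdot t^*+\nu^2\alpha-\nu^2\alpha=a\cdot t^*,$$

as claimed.

*The ratio.* Proposition 2(ii) yields

$$LB_\Sigma(w)\le|I|\tau h\le\tfrac12|I|\nu^3\Big(1+\frac1\nu\Big)\Big(1+\frac{kd+1}\nu\Big).$$

In a feasible schedule, job $i\in V$ follows at least $\nu-s_i$ jobs of $U$. By Proposition 3,

$$OPT(w)\ge\nu^2\big(|I|\nu-12\nu^2/d\big)\ge|I|\nu^3(1-48/d).$$

The ratio is thus at least $2\big(1-48/d-(kd+2)/\nu\big)\ge2-104\sqrt{k/\nu}$. □

## 4. Upper bounds on the gap

Let $D_i$ consist of job $i$ and all its predecessors. A job set is *initial* if it contains $D_i$ whenever it contains $i$. Two jobs are *comparable* if one is a predecessor of the other. A *walk* is a list of jobs in which consecutive jobs are comparable. For a walk $\pi$, let $\mathrm{len}_\pi(C)$ be the sum, over its steps, of the completion time of the successor minus that of the predecessor. This is a linear function of $C$.

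**PROPOSITION 5.** *Let $\pi_1,\dots,\pi_r$ be walks from a common job $\rho$ to jobs $i_1,\dots,i_r$. Let $X_s\subseteq D_{i_s}$, $s=1,\dots,r$, be disjoint sets with union $X$. Then the following inequality is valid:*

$$\sum_{s=1}^r\sum_{u\in X_s}p_u\Big(C_{i_s}-C_u+\tfrac12p_u+\mathrm{len}_{\pi_s}(C)\Big)\ \ge\ \tfrac14p(X)^2.\tag{4}$$

**PROOF.** In a feasible schedule, the expression in parentheses is at least $|C_u-\frac12p_u-C_\rho|$, by the triangle inequality. No processing interval has $C_\rho$ in its interior, so $p_u|C_u-\frac12p_u-C_\rho|$ is the integral of $|t-C_\rho|$ over the processing interval of $u$. These intervals do not overlap and have total length $p(X)$. The integrals therefore add up to at least $p(X)^2/4$. □

For $r=1$ and a walk without steps, (4) is a weakened series inequality of Queyranne and Wang (1991).

We first restrict the weights that need to be considered. Call $w$ *balanced on* $N$ if $N$ is a nonempty initial set, $w$ vanishes outside $N$, $w(N)=p(N)$, and $w(S)\le p(S)$ for every initial set $S$.

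**PROPOSITION 6.** *If $OPT(w)\le g\,w\cdot x$ for all balanced $w$, then the same holds for all $w$.*

**PROOF.** We use the theorem of Sidney (1975); see also Margot, Queyranne and Wang (2003). Let $B_1$ be a nonempty initial set with maximum ratio of weight to processing time, let $B_2$ be such a set among the remaining jobs, and so on. The theorem states that optimal sequences for $B_1,B_2,\dots$, placed one after the other, form an optimal sequence.

Let $\theta_1\ge\dots\ge\theta_q$ be the positive ratios of these sets, and put $\theta_{q+1}=0$. For $b\le q$, let $w^b$ equal $w/\theta_a$ on $B_a$ for each $a\le b$, and 0 elsewhere. Then $w^b$ is balanced on $B_1\cup\dots\cup B_b$, and $w=\sum_b(\theta_b-\theta_{b+1})w^b$. The same sets $B_1,B_2,\dots$ qualify in Sidney's theorem for each $w^b$. Hence one sequence is optimal for $w$ and all $w^b$, so that $OPT(w)=\sum_b(\theta_b-\theta_{b+1})OPT(w^b)$. □

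When $w$ is balanced on $N$, we choose the units of time and weight so that $p(N)=w(N)=1$. Processing $N$ first shows that $OPT(w)\le1$. Let $x\in Q$ satisfy (3), and let $F(s)$ and $W(s)$ be the processing time and the weight of $\{j\in N:x_j\le s\}$. This set is initial, so $W\le F$. By Proposition 1,

$$w\cdot x=\int(F-W)+\sum_{j\in N}p_jx_j\ \ge\ \tfrac12+\int(F-W)+\tfrac12\sum_{j\in N}p_j^2\ \ge\ \tfrac12.\tag{5}$$

The next proposition describes what happens if the ratio is close to 2.

**PROPOSITION 7.** *In this situation, suppose that $OPT(w)>(2-\varepsilon)\,w\cdot x$, where $0<\varepsilon\le1/100$. Then the following statements hold.*

*(i) Every initial set $S\subseteq N$ has $w(S)(1-p(S))<\varepsilon$.*

*(ii) There are numbers $f_u\ge0$ with $\sum_{u\in N}p_uf_u\le4\varepsilon$, and a set $\Gamma\subseteq N$ with $p(\Gamma)\ge0.9$ and $w(\Gamma)\ge0.9$, such that*

$$|x_i-x_j|\le40\varepsilon\quad\text{and}\quad x_i-x_u+\tfrac12p_u\le f_u+20\varepsilon\qquad\text{for } i,j\in\Gamma,\ u\in N.$$

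*(iii) If $I\subseteq N$ and $R$ are job sets with $w(I)\ge\frac14$, $p(R)\le\frac12$, and $p(D_i\setminus R)\le\frac18$ for all $i\in I$, then*

$$\sum_{i\in I}p(D_i\setminus R)>\frac1{200\varepsilon}.$$

**PROOF.** From $OPT(w)\le1$ and (5) we obtain $OPT(w)>1-\varepsilon$ and $w\cdot x<\frac12+\varepsilon$. Hence

$$\int(F-W)+\tfrac12\sum_{j\in N}p_j^2<\varepsilon.\tag{6}$$

(i) Processing first $S$ and then $N\setminus S$ costs at most $1-w(S)(1-p(S))$.

(ii) Let $t$ be the least value with $F(t)\ge\frac12$. Then $t\le2\sum_{j\in N}p_jx_j\le2\,w\cdot x<\frac32$. By (i), $W(s)<2\varepsilon$ for $s<t$. Put $f_u=\max\{0,t-x_u\}+\frac12p_u$. By (6),

$$\sum_{u\in N}p_uf_u=\int_0^tF+\tfrac12\sum_{u\in N}p_u^2<\varepsilon+\int_0^tW\le4\varepsilon.$$

Let $\Gamma=\{j\in N:|x_j-t|\le20\varepsilon\}$. The two inequalities for $x$ are immediate.

By (6), there are points $s_-\in(t-20\varepsilon,t)$ and $s_+\in(t,t+20\varepsilon)$ at which $F-W<0.05$. At both points (i) gives $(F-0.05)(1-F)<0.01$, which excludes $0.07\le F\le0.98$. Thus $F(s_-)<0.07$ and $W(s_-)<0.02$, whereas $F(s_+)>0.98$ and $W(s_+)>0.93$. The bounds on $p(\Gamma)$ and $w(\Gamma)$ follow.

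(iii) Denote the sum by $Z$. Divide $I$ into groups, closing a group as soon as its terms add up to at least $\frac18$. There are at most $8Z+1$ groups. For each group, the union of its sets $D_i$ is initial and has processing time at most $\frac12+\frac14$. By (i), the group has weight less than $4\varepsilon$. Hence $\frac14<4\varepsilon(8Z+1)$, and $Z>1/(128\varepsilon)-1/8\ge1/(200\varepsilon)$. □

We will construct systems that contradict (iii). They cannot depend on $N$, so we build them separately for each *scale* $\sigma$. A scale is a power of 2 such that $\sigma\le p(S)<2\sigma$ for some nonempty job set $S$. Comparing $p(S)$ with the longest job in $S$ shows that there are at most $n(\log n+2)$ scales. The constructions are homogeneous in $p$ and $\sigma$. In the analysis we use the scale that belongs to $N$, and after normalization we have $\frac12<\sigma\le1$.

**PROPOSITION 8.** *For $n\ge1000$ and any $(G,p)$, one can construct in polynomial time a system of at most $n(\log n+2)$ valid inequalities with gap at most $2-1/(200\sqrt n)$.*

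**PROOF.** For each scale $\sigma$, give every job $u$ a load $y_u=0$, and scan the jobs $i$ with $p(D_i)<2\sigma$ in index order. When $i$ is scanned, let

$$X_i=\{u\in D_i:y_u<2n/\sigma\}.$$

If $p(X_i)\ge\sigma/n$, we *record* $i$. This means that we include (4) for the single job $i$, the set $X_i$, and the walk without steps, and that we increase $y_u$ by $1/p(X_i)$ for each $u\in X_i$. Job $i$ can be recorded only if $p(D_i)/2<\sigma\le np(D_i)$, which gives the bound on the number of inequalities.

Let $\varepsilon=1/(200\sqrt n)$, and suppose that the gap exceeds $2-\varepsilon$. By Propositions 1 and 6, Proposition 7 applies to some $x$ that satisfies the system and some balanced $w$. At the scale of $N$, the final loads satisfy $\sum_up_uy_u\le n$ and $y_u\le3n/\sigma\le6n$. The set $R$ of jobs with final load at least $2n/\sigma$ thus has $p(R)\le\frac12$. Loads never decrease, so $D_i\setminus R\subseteq X_i$ for all $i\in N$.

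For a recorded job $i\in\Gamma$, inequality (4) and Proposition 7(ii) give

$$\tfrac14p(X_i)^2\le\sum_{u\in X_i}p_uf_u+20\varepsilon\,p(X_i).$$

In particular, $p(X_i)\le\sqrt{96\varepsilon}\le\frac18$. Multiply the displayed inequality by $4/p(X_i)$ and sum over the recorded jobs of $\Gamma$. The other jobs of $\Gamma$ have $p(X_i)<1/n$, and we find

$$\sum_{i\in\Gamma}p(D_i\setminus R)\le4\sum_{u\in N}y_up_uf_u+80n\varepsilon+1\le176n\varepsilon+1\le\sqrt n=\frac1{200\varepsilon}.$$

This contradicts Proposition 7(iii). □

With more multipliers we can treat $k$ jobs in one inequality. The difficulty is that their predecessor sets overlap. We remove the overlaps in rounds, each of which halves the size of the sets that remain to be considered.

**PROPOSITION 9.** *Let $L=\lceil\log n\rceil\ge16$, and let $k$ be an integer with $1\le k\le n/L^2$. For any $(G,p)$ there is a system of at most $2^{30kL^2}$ inequalities of type (4) with gap at most $2-\varepsilon$, where*

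$$\varepsilon=\frac{10^{-5}}L\sqrt{\frac kn}.$$

**PROOF.** *The system.* Fix a scale $\sigma$, and put $\delta_l=2^{1-l}\sigma$. A *history* is a tuple $(K_0,\dots,K_l)$ with $l<L$, in which each entry is a list of at most $k$ jobs. Starting from $R_0=\emptyset$, it determines job sets by the following rules.

(a) The set $R_l'$ consists of $R_l$ and every job $u$ for which more than $4Ln\delta_l/\sigma$ jobs $i$ satisfy both $u\in D_i$ and $p(D_i\setminus R_l)\le\delta_l$.

(b) If $K_l=(i_1,\dots,i_r)$, then $X_s=D_{i_s}\setminus(R_l'\cup D_{i_1}\cup\dots\cup D_{i_{s-1}})$ for $s=1,\dots,r$. Their union is $X$, and $R_{l+1}=R_l'\cup X$.

Double counting in (a) gives

$$p(R_l'\setminus R_l)\le\sigma/(4L).\tag{7}$$

For every scale and every history, we include (4) for the jobs and sets of the last list, once for each choice of walks that have a common origin and at most $25L$ steps each. The number of inequalities is at most

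$$n(L+2)\cdot L(n+1)^{kL}\cdot(n+1)^{k(25L+1)}\le2^{30kL^2}.$$

Suppose that the gap exceeds $2-\varepsilon$. As before, Proposition 7 applies to some $x$ that satisfies the system and some balanced $w$. Note that $\varepsilon\le10^{-5}/L^2$.

*Short walks.* We first find a set $I\subseteq\Gamma$ with $w(I)\ge\frac14$, all of whose jobs can be reached from one job by walks within $\Gamma$ of at most $25L$ steps. We use region growing (see Leighton and Rao, 1999) in the comparability graph on $\Gamma$.

Give job $j$ mass $p_j+w_j+1/n$, so that the total mass is at most 3. Around any remaining job, take the ball of smallest radius in the remaining graph whose next layer has at most $1/30$ of the mass of the ball. Set the ball aside as a *piece*, discard the next layer, and repeat. Each radius is at most $\ln(3n)/\ln(31/30)\le25L$. Jobs in different pieces are incomparable. The discarded mass is at most $0.1$, so the pieces together have weight at least $0.8$ and processing time at least $0.8$.

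If every piece had weight below $\frac14$, we could divide the pieces into two families of weight at least $\frac14$ each. One family has processing time at least $0.4$. The initial set $S$ generated by the other family avoids it, so $w(S)(1-p(S))\ge0.1$. This contradicts Proposition 7(i). Hence some piece can serve as $I$.

Consider now any history at the scale of $N$ whose last list lies in $I$. The short walks have $\mathrm{len}_\pi(x)\le1000L\varepsilon$. Inequality (4) and Proposition 7(ii) give

$$\tfrac14p(X)^2\le\sum_{u\in X}p_uf_u+1020L\varepsilon\,p(X).$$

It follows that

$$p(X)^2\le8\sum_{u\in X}p_uf_u\qquad\text{or}\qquad p(X)\le8160L\varepsilon.\tag{8}$$

In either case,

$$p(X)\le\max\{\sqrt{32\varepsilon},\,8160L\varepsilon\}\le1/(4L).\tag{9}$$

*The rounds.* We build one particular history. At the start of round $l$ we have a set $I_l\subseteq I$ with $p(D_i\setminus R_l)\le\delta_l$ for all $i\in I_l$. Since $\delta_0>1$, we can take $I_0=I$.

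For $i\in I_l$, let $g_i=\sum_{u\in D_i\setminus R_l'}p_uf_u$. By rule (a),

$$\sum_{i\in I_l}g_i\le\frac{4Ln\delta_l}\sigma\cdot4\varepsilon\le32Ln\delta_l\varepsilon.$$

We *retire* the jobs with $g_i>k\delta_l^2/32$, and the others form $I_{l+1}$. At most $1024Ln\varepsilon/(k\delta_l)$ jobs retire, so their values $p(D_i\setminus R_l)$ add up to at most $1024Ln\varepsilon/k$.

Next we form $K_l$ greedily. As long as the list has fewer than $k$ entries and some job of $I_{l+1}$ would receive a set $X_s$ with $p(X_s)>\delta_l/2$ under rule (b), we append such a job. There are two possible outcomes.

If the list reaches $k$ entries, then $p(X)>k\delta_l/2$, while

$$8\sum_{u\in X}p_uf_u\le8\sum_{i\in K_l}g_i\le k^2\delta_l^2/4<p(X)^2.$$

The second alternative in (8) must hold, so $\delta_l<16320L\varepsilon/k$. In this case we stop.

If the list remains shorter, then $p(D_i\setminus R_{l+1})\le\delta_{l+1}$ for all $i\in I_{l+1}$. We go on to the next round, unless $l+1=L$. In that case we stop with $\delta_L\le2/n$.

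*The contradiction.* Let $R$ be the last set $R_{l+1}$ constructed. By (7) and (9), $p(R)\le\frac12$. For any $i\in I$, applying (9) to the history that consists of the single list $(i)$ gives $p(D_i\setminus R)\le p(D_i\setminus R_0')\le\frac18$. Adding the contributions of the retired jobs and the remaining jobs, we obtain

$$\sum_{i\in I}p(D_i\setminus R)\le\frac{1024L^2n\varepsilon}k+\frac{16320Ln\varepsilon}k+2\le\frac{2048\cdot10^{-10}}\varepsilon+2<\frac1{200\varepsilon}.$$

This contradicts Proposition 7(iii). □

For a constant gap we round the coefficients, as Van Vyve did for the knapsack polytope (see Faenza and Sanità, 2015). Proposition 6 keeps the number of inequalities singly exponential.

**PROPOSITION 10.** *For every positive integer $r$ and any $(G,p)$, there is a system of at most $(e(r+1))^n$ valid inequalities with gap at most $1+2/r$.*

**PROOF.** Take the inequalities $v\cdot C\ge OPT(v)$ for all nonnegative integral vectors $v$ with sum at most $rn$. There are $\binom{(r+1)n}n\le(e(r+1))^n$ of them. Let $x\in Q$ satisfy these and (3), and let $w$ be balanced on $N$ and normalized.

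Round each $w_j$ down to a multiple $v_j$ of $1/(rn)$. Some optimal sequence for $v$ processes $N$ first. Hence $OPT(w)\le OPT(v)+1/r\le w\cdot x+1/r$. Now apply (5) and Proposition 6. □

**COROLLARY 1.** *There are constants $c_1,c_2>0$ such that, for $n\ge2^{16}$ and $n(\log n+2)\le m\le2^n$,*

$$\frac{c_1}{\log^2n}\sqrt{\frac{\log m}n}\le2-\gamma(n,m)\le c_2\sqrt{\frac{\log m}n}.$$

*For each fixed $g$ with $1<g<2$, the least $m$ with $\gamma(n,m)\le g$ is $2^{\Theta(n)}$.*

**PROOF.** The right-hand inequality follows from Proposition 4. For the left-hand one, use Proposition 8 if $\log m<30L^2$, and Proposition 9 with $k=\lfloor(\log m)/(30L^2)\rfloor$ otherwise. The last statement follows from Propositions 4 and 10. □

## 5. Deadlines and tardiness

We now drop the precedence constraints. In the *deadline problem*, the constraints $C_j\le d_j$ take the place of (3), and we assume that a feasible schedule exists.

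In the *tardiness problem*, we minimize $\sum_jw_jT_j$, where $T_j=\max\{0,C_j-d_j\}$. Here we keep (1), (2), and $T\ge0$, and we dualize $T_j\ge C_j-d_j$ together with $\Sigma$. The system $\Sigma$ may contain any linear inequalities in both $C$ and $T$ that hold for all sequences.

For both problems, $\Sigma$ is again chosen before the weights. Its gap is the infimum of all $g$ such that $OPT(w)\le g\,LB_\Sigma(w)$ for every $w$. Our lower bound uses many points, no two of which can be cut off by the same inequality. This type of argument appears in Kaibel and Weltge (2015) and Faenza and Sanità (2015).

**PROPOSITION 11.** *For every $n\ge3$ and every $g$, there are data for $n$ jobs, only one of which has a deadline, such that every system of at most $2^n/n^3$ valid inequalities has gap greater than $g$. The same conclusion holds for the tardiness problem, with only one nonzero due date.*

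**PROOF.** Let $\nu=n-2$, let $\ell\ge4\nu$ be an integer, and put $\eta=2\nu/\ell$. There are $\nu$ *small jobs* with $p_j=\ell+j$, $j=1,\dots,\nu$. Their total processing time is at most $\eta\ell^2$. In addition, there are jobs $b$ and $z$ with $p_b=\ell^2$ and $p_z=7\ell^3$.

Classify the sets of small jobs by their cardinality and the sum of their indices. There are $\sum_{r=0}^\nu(r(\nu-r)+1)\le n^3/6$ classes. Hence some class $\mathcal F$ of nonempty sets has more than $2^n/n^3$ members. They have a common processing time $q\ge\ell$. Give $b$ the deadline $\ell^2+q-1$.

Proposition 2(ii) holds with this deadline in place of (3). Proposition 2(i) holds for feasible partial schedules without idle time before $b$, since its proof then inserts $z$ only after $b$.

*The points.* Let $y$ be the partial schedule that starts $b$ at time 0 and processes the small jobs consecutively from time $4\ell^2$. For $S\in\mathcal F$, let $y^S$ process $S$ consecutively from time 0, then $b$ without delay, and the other small jobs as in $y$. Put $x^S=(1-\eta)y^S+\eta y$. Then $x^S_b=\ell^2+(1-\eta)q$, which meets the deadline, and

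$$4\eta\ell^2\le x^S_j\le6\eta\ell^2\quad(j\in S),\qquad4\ell^2\le x^S_j\le5\ell^2\quad(j\notin S,\ j\text{ small}).$$

Suppose that $x^S$ satisfies all reduced inequalities. Give weight 1 to the jobs of $S$ and weight 0 to the others. Then $LB_\Sigma(w)\le6\nu\eta\ell^2$. In a feasible schedule some job of $S$ follows $b$, so $OPT(w)\ge\ell^2$. The gap is thus at least $\ell/(12\nu^2)$, which exceeds $g$ for large $\ell$.

It remains to show that a reduced inequality is violated by at most one of the points $x^S$. For this it suffices that the midpoint $x$ of $x^S$ and $x^{S'}$ satisfies all reduced inequalities whenever $S\ne S'$.

*The midpoints.* Since $S$ and $S'$ have equal cardinalities and equal sums, there are $j\in S\setminus S'$ and $j'\in S'\setminus S$ with $j'<j$. Replacing $j$ by $j'$ in $S$ gives a set $S''\supseteq S\cap S'$. Its processing time $q''$ satisfies $q''\ge\ell$ and $q-\nu\le q''\le q-1$. Let $C''$ be the feasible partial schedule that processes $S''$, then $b$, and then the other small jobs, without idle time.

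Define $\theta$ by $(1-\theta)q''=(1-\eta)q$, so that $\eta/2\le\theta\le\eta$. Define $v$ by $x=(1-\theta)C''+\theta v$. Then $v_b=\ell^2$. For $i\in S''$ we have $x_i\ge4\eta\ell^2$ and $C''_i\le\eta\ell^2$. A small job $i\notin S''$ is missing from $S$ or from $S'$, so $x_i\ge2\ell^2\ge C''_i$. In both cases,

$$2\ell^2\le v_i\le5\ell^2/\theta\le5\ell^3.$$

Consider the partial schedule $(b,1,\dots,\nu)$ without idle time, which ends by time $2\ell^2$. Delaying any subset of the small jobs by $5\ell^3$ gives a feasible partial schedule without idle time before $b$. These schedules are the vertices of a box that contains $v$. Hence $v$ satisfies the reduced inequalities, and so does $x$.

*Tardiness.* Use the same processing times. Give $b$ the due date $\ell^2+q-1$ and all other jobs the due date 0. Substituting $T_b=0$ and $T_j=C_j$ for $j\ne b$ turns $\Sigma$ into a valid system for the deadline problem. For some $S\in\mathcal F$, the point $x^S$, extended to $z$ as in Proposition 2 and supplied with these values of $T$, therefore satisfies all dualized constraints.

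Give weight 1 to the jobs of $S$, weight $\ell^2$ to $b$, and weight 0 to the others. The bound is again at most $6\nu\eta\ell^2$. In every sequence, either $T_b\ge1$ or some job of $S$ follows $b$. Hence $OPT(w)\ge\ell^2$. □

The number $2^n/n^3$ is best possible up to the polynomial factor.

**PROPOSITION 12.** *For both problems and any data, there is a system of fewer than $2^n$ valid inequalities with gap at most $n$.*

**PROOF.** The last job of a nonempty set $S$ completes no earlier than $p(S)$. For the deadline problem, this validates

$$\sum_{j\in S:\ d_j\ge p(S)}C_j\ge p(S).$$

For the tardiness problem, if $d_j<p(S)$ for all $j\in S$, it validates

$$\sum_{j\in S}\frac{T_j}{p(S)-d_j}\ge1.$$

Take a solution of the corresponding linear relaxation. Put $e_j=\min\{d_j,nC_j\}$ in the first case and $e_j=d_j+nT_j$ in the second, and sequence the jobs in order of nondecreasing $e_j$.

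If some job completed after its value $e_j$, then the set $S$ of jobs up to and including it would have $e_i<p(S)$ for all $i\in S$. The inequality for $S$ would then be violated. Hence each job $j$ completes by time $e_j$. The sequence is feasible and costs at most $n$ times the value of the solution. □

## 6. Conclusions

Van de Velde observed that the success of his approach depends on the kind of constraints that are relaxed. For worst-case bounds from weight-independent formulations, our results make this precise. With precedence constraints, the gap decreases gradually, at a rate governed by $\sqrt{(\log m)/n}$. With deadlines or due dates, it remains infinite until there is nearly one multiplier for every set of jobs.

These results do not concern formulations with additional variables, nor the typical instances on which such bounds often perform well. The main question left open is the factor $\log^2n$ in Corollary 1. Propositions 4 and 8 reduce it to $O(\sqrt{\log\log n})$ at the lower end of the range of $m$, but we do not know whether it can be removed altogether.

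## References

S. ARORA, B. BOLLOBÁS, L. LOVÁSZ AND I. TOURLAKIS (2006). Proving integrality gaps without knowing the linear program. *Theory of Computing 2*, 19-51.

N. BANSAL AND S. KHOT (2009). Optimal long code test with one free bit. *Proceedings of the 50th IEEE Symposium on Foundations of Computer Science*, 453-462.

A. BAZZI, S. FIORINI, S. POKUTTA AND O. SVENSSON (2019). No small linear program approximates vertex cover within a factor $2-\varepsilon$. *Mathematics of Operations Research 44*, 147-172.

C. CHEKURI AND R. MOTWANI (1999). Precedence constrained scheduling to minimize sum of weighted completion times on a single machine. *Discrete Applied Mathematics 98*, 29-38.

S. DUDYCZ AND C. MOLDENHAUER (2016). *Approximated extended formulations for the knapsack cover problem*, Technical report.

Y. FAENZA AND L. SANITÀ (2015). On the existence of compact $\varepsilon$-approximated formulations for knapsack in the original space. *Operations Research Letters 43*, 339-342.

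A.M. GEOFFRION (1974). Lagrangean relaxation for integer programming. *Mathematical Programming Study 2*, 82-114.

L.A. HALL, A.S. SCHULZ, D.B. SHMOYS AND J. WEIN (1997). Scheduling to minimize average completion time: off-line and on-line approximation algorithms. *Mathematics of Operations Research 22*, 513-544.

V. KAIBEL AND S. WELTGE (2015). Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming 154*, 407-425.

T. LEIGHTON AND S. RAO (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM 46*, 787-832.

F. MARGOT, M. QUEYRANNE AND Y. WANG (2003). Decompositions, network flows, and a precedence constrained single-machine scheduling problem. *Operations Research 51*, 981-992.

C.N. POTTS (1985). A Lagrangean based branch and bound algorithm for single machine sequencing with precedence constraints to minimize total weighted completion time. *Management Science 31*, 1300-1311.

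M. QUEYRANNE (1993). Structure of a simple scheduling polyhedron. *Mathematical Programming 58*, 263-285.

M. QUEYRANNE AND Y. WANG (1991). Single-machine scheduling polyhedra with precedence constraints. *Mathematics of Operations Research 16*, 1-20.

A.S. SCHULZ (1996). Scheduling to minimize total weighted completion time: performance guarantees of LP-based heuristics and lower bounds. *Integer Programming and Combinatorial Optimization*, Lecture Notes in Computer Science 1084, 301-315.

J.B. SIDNEY (1975). Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research 23*, 283-298.

H.R. TIWARY, V. VERDUGO AND A. WIESE (2020). On the extension complexity of scheduling polytopes. *Operations Research Letters 48*; arXiv:1902.10271.

S.L. VAN DE VELDE (1990). *Dual decomposition of single-machine scheduling problems*, Report BS-R9009, Centre for Mathematics and Computer Science, Amsterdam.

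S.L. VAN DE VELDE (1995). Dual decomposition of a single-machine scheduling problem. *Mathematical Programming 69*, 413-428.
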